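# Switching Stabilization with Nonsmooth Control-Lyapunov Functions: Removing the Boundary Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feedback stabilization of switched systems with finitely many locally Lipschitz subsystems and a common equilibrium. Lu and Zhang showed that a piecewise smooth control-Lyapunov function (CLF) gives stability including regular sliding motions, under an extra condition on its nonsmooth surfaces. We remove this condition by changing the switching law and giving up an arbitrarily small fraction of the decrease rate. For every piecewise smooth or, more generally, nonpathological CLF, we construct a law under which the CLF itself decreases along all Filippov solutions outside an explicit null set. This set is empty for convex and pointwise maximum CLFs. If the Clarke gradient equals the subdifferential or the superdifferential at each point, the CLF also decreases along every regular sliding motion, and we characterize when it can be made to decrease along all Filippov solutions. For an arbitrary locally Lipschitz CLF, a second law gives stability including regular sliding motions, with a unique, nonsliding Filippov solution from almost every initial state.

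## 1 Introduction

This paper concerns the design of stabilizing switching laws from nonsmooth control-Lyapunov functions (CLFs). Such functions arise naturally for switched systems [15], for instance as maxima or minima of quadratic forms. The difficulty is that the closed loop may slide along a surface where the CLF is not differentiable. The CLF can increase there even if it decreases everywhere else.

Hu, Ma and Lin [14] analyzed this effect for composite quadratic functions. Lu and Zhang [16] treated nonlinear systems with a piecewise smooth CLF $V$, using the law of steepest descent on each smooth piece. Their main result [16, Theorem 2] gives stability including *regular* sliding motions, meaning those whose participating subsystems drive the state onto the sliding set. It assumes a boundary condition: wherever a switching surface meets a nonsmooth surface, one branch of $V$ must decrease along all participating subsystems. They verified the condition for pointwise minima, and later proved a converse CLF theorem for linear subsystems [17]. Set-valued derivatives [4] and max–min functions [11] give further tests for a law that is already known.

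These results do not say how to choose the law when steepest descent fails. The usual remedy is to replace the CLF. For example, the recent dwell-time design in [7] passes from polytopic norms to $p$-norms, because at some states no single subsystem decreases the former. After such a replacement, the sublevel sets of the original function need not be invariant.

We prove three theorems, none of which assumes a boundary condition. Let $W$ be the decrease rate of $V$, and fix $\theta\in(0,1)$.

1. If $V$ is nonpathological, which includes the piecewise smooth case, then under a suitable law $\dot V\le-\theta W$ along **every** Filippov solution outside an explicit null set $\Sigma_\theta$ (Theorem 1). For convex functions and maxima of finitely many $C^1$ functions, $\Sigma_\theta$ is empty. Sliding of any codimension is allowed.
2. If $V$ is *one-sided* (Definition 4), the inequality holds along every regular solution, and no law achieves a larger rate for all Filippov solutions near a point of $\Sigma_\theta$ (Theorem 2). This gives a necessary and sufficient condition for $V$ to certify all Filippov solutions. One-sided functions include pointwise maxima, pointwise minima, and piecewise smooth functions whose nonsmooth set is a $C^1$ hypersurface.
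3. For **any** locally Lipschitz CLF, another law gives stability including regular sliding motions. From almost every initial state its Filippov solution is unique and does not slide (Theorem 3). Here the decreasing function is an approximation of $V$.

Example 1 shows that the law must be changed and that $\theta=1$ cannot be reached in general.

The relation to classical nonsmooth stabilization is as follows. Rifford [19] proved that a CLF in the sense of Clarke gradients implies the existence of a smooth CLF, and hence of a feedback stabilizing all Filippov solutions. That feedback need not decrease the given function. The new point in Theorems 1 and 2 is that the given function decreases, although only finitely many vector fields are available. This rests on a selection result, Lemma 3. Theorem 3 builds on the patchy feedbacks of Ancona and Bressan [1, 2] and Bressan and Priuli [5]. Those works treat Carathéodory solutions, whereas our conclusions concern Filippov solutions.

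Section 2 formulates the problem. Section 3 constructs the laws and proves the theorems. Section 4 applies them to switched linear systems.

**Notations:** Let $X=\mathbb R^n\setminus\{0\}$ and $\mathcal Q=\{1,\dots,M\}$, and let $\Delta$ be the unit simplex in $\mathbb R^M$. Closure, boundary and convex hull are written $\bar A$, $\operatorname{bd}A$ and $\operatorname{co}A$. "Null" refers to Lebesgue measure unless the Hausdorff measure $\mathcal H^{n-1}$ is named. We abbreviate upper semicontinuous to usc. A map $I$ into the subsets of $\mathcal Q$ is usc if $I(y)\subseteq I(x)$ for all $y$ near each $x$.

## 2 Problem Formulation

Consider the switched system
$$\dot x=f_\sigma(x),\qquad \sigma\in\mathcal Q, \tag{1}$$
where each $f_i:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and $f_i(0)=0$. The *relaxed system* is $\dot x=f_\alpha(x):=\sum_i\alpha_if_i(x)$ with $\alpha(t)\in\Delta$. By Gronwall's inequality, its nonzero trajectories never meet the origin.

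**Definition 1** *(Admissible Law).* A law $\nu:\mathbb R^n\to\mathcal Q$ is admissible if there are disjoint open sets $D_i$, whose union has null complement, such that $\nu=i$ on $D_i$ and $x\in\bar D_{\nu(x)}$ for all $x$.

Put $\mathcal I(x)=\{i:x\in\bar D_i\}$. The Filippov solutions [13] of the closed loop are the locally absolutely continuous solutions, on an interval, of
$$\dot x\in F(x)=\operatorname{co}\{f_i(x):i\in\mathcal I(x)\}. \tag{2}$$
For any measurable law, the Filippov map is usc and has nonempty compact convex values contained in $\operatorname{co}\{f_i(x):i\in\mathcal Q\}$. Local solutions therefore exist both forward and backward from every state.

**Definition 2** *(Regular Solution).* Subsystem $i$ is *incoming* at $x$ if $x-\delta f_i(x)\in\bar D_i$ for all small $\delta>0$. A Filippov solution is *regular* if, at almost every time, its velocity is either $f_i(x)$ for some $i\in\mathcal I(x)$ or a convex combination of incoming fields. The closed loop is *stable including sliding motions* if the origin is globally asymptotically stable for the family of regular solutions.

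**Remark 1.** This is the notion of [16], with two adjustments. We use $\bar D_i$ in place of $D_i$, which admits more solutions. We also impose regularity at almost every sliding instant, rather than on intervals of sliding. Every solution admitted in [16] whose sliding instants form a union of intervals, up to a null set, is regular in our sense. That is the case treated in the proofs there.

The decreasing condition of [16] is stated with directional derivatives:
$$\min_{i\in\mathcal Q}DV(x;f_i(x))\le -W(x). \tag{3}$$
On its own it does not make steepest descent stable.

**Example 1** *(Failure of Steepest Descent).* On $\mathbb R^2$ let $V=W=\max\{|x_1|,|x_2|\}$ and
$$f_1=(-x_1,3x_2),\qquad f_2=(3x_1,-x_2),\qquad f_3=-\kappa(x)x,$$
where $\kappa(x)=2|x_1x_2|/\|x\|^2$ and $f_3(0)=0$. Condition (3) is met by $f_3$ on the diagonals. It is met only by $f_1$ where $|x_1|>|x_2|$, and only by $f_2$ where $|x_2|>|x_1|$.

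Steepest descent therefore uses $f_1$ and $f_2$ in these two regions. So does, almost everywhere, any admissible law with $\dot V\le-W$. Both subsystems are then incoming on the diagonals, and $(f_1+f_2)/2=x$. Hence $x(t)=e^t(1,1)$ is a divergent regular solution.

For $\theta<1$, use $f_3$ instead on $\{\kappa>\theta\}$. Then $\dot V\le-\theta W$ along all Filippov solutions.

Given $V$, $W$ and $\theta$, call a solution *$\theta$-decreasing* if, for almost every $t$,
$$\tfrac{d}{dt}V(x(t))\le-\theta W(x(t)). \tag{4}$$

**Problem 1.** Given a CLF, find an admissible law that is stable including sliding motions. Determine when the law can be chosen so that all regular solutions, or all Filippov solutions, are $\theta$-decreasing.

## 3 A Nonsmooth Control-Lyapunov Function Framework

We first introduce the classes of CLFs and construct a law that keeps the given function. We then prove its properties, treat arbitrary Lipschitz CLFs, and record two consequences.

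### 3.1 Nonsmooth Control-Lyapunov Functions

For $V$ locally Lipschitz on $X$, let $\partial V$ be the Clarke gradient. It is usc with nonempty compact convex values, and $V$ is differentiable wherever $\partial V$ is a singleton [10]. The subdifferential $\partial^-V(x)$ consists of the vectors $p$ such that
$$V(y)\ge V(x)+\langle p,y-x\rangle+o(\|y-x\|).$$
The superdifferential $\partial^+V(x)$ is defined by the reverse inequality. Both are contained in $\partial V(x)$. Set
$$H(x,p)=\min_{i\in\mathcal Q}\langle p,f_i(x)\rangle .$$

**Definition 3** *(CLF Pair).* Continuous positive definite functions $V,W$ on $\mathbb R^n$ form a CLF pair if $V$ is locally Lipschitz on $X$, has bounded sublevel sets, and satisfies
$$H(x,p)\le-W(x)\qquad\forall x\in X,\ p\in\partial^-V(x). \tag{5}$$

Since $\langle p,v\rangle\le DV(x;v)$ for $p\in\partial^-V(x)$, condition (3) implies (5). Thus Definition 3 covers the piecewise smooth CLFs of [16], whose Lipschitz continuity is also used there. By the usual Lyapunov argument, the origin is globally asymptotically stable for any family of $\theta$-decreasing solutions.

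**Definition 4** *(Function Classes).* Let $V$ be locally Lipschitz on $X$.

- $V$ is *piecewise smooth* if there are $V_1,\dots,V_m\in C^1(X)$ with $V(x)\in\{V_1(x),\dots,V_m(x)\}$ for all $x\in X$.
- $V$ is *one-sided* if at each $x\in X$ either $\partial V(x)=\partial^-V(x)$ or $\partial V(x)=\partial^+V(x)$. The alternative may depend on $x$.
- $V$ is *nonpathological* [4, 22] if, along every absolutely continuous curve in $X$ and for almost every $t$,
$$\tfrac d{dt}V(x(t))=\langle p,\dot x(t)\rangle\qquad\forall p\in\partial V(x(t)). \tag{6}$$

Convex functions and finite maxima of $C^1$ functions have $\partial V=\partial^-V$. Semiconcave functions and finite minima of $C^1$ functions have $\partial V=\partial^+V$ [6, 10].

Suppose next that, near $x$, the function $V$ is $C^1$ up to each side of a $C^1$ hypersurface with normal $\xi$ at $x$. For some $p$ and $c$, the set $\partial V(x)$ is the segment from $p$ to $p+c\xi$, and
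$$V(x+u)=V(x)+\langle p,u\rangle+c\max\{\langle\xi,u\rangle,0\}+o(\|u\|).$$
So one of the two alternatives holds at $x$, according to the sign of $c$.

The next lemma is standard.

**Lemma 1.** *Piecewise smooth functions and one-sided functions are nonpathological. If $V$ is nonpathological, then $\partial V$ is a singleton almost everywhere.*

**Proof.** In the piecewise smooth case, $\partial V(x)\subseteq\operatorname{co}\{\nabla V_j(x):V_j(x)=V(x)\}$ [20]. The functions $V(x(t))$ and $V_j(x(t))$ have equal derivatives almost everywhere on the set where they agree. This gives (6).

In the one-sided case, take a time $t$ at which $x(\cdot)$ and $V(x(\cdot))$ are differentiable. The inequality defining $\partial^\pm V$, applied on both sides of $t$, gives (6).

Finally, apply (6) to lines parallel to the $k$th axis. By Fubini's theorem, for almost every $x$ all elements of $\partial V(x)$ have the same $k$th coordinate. ∎

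For $\theta\in(0,1)$, define the *obstruction set*
$$\Sigma_\theta=\{x\in X: H(x,p)\ge-\theta W(x)\text{ for some }p\in\partial V(x)\}. \tag{7}$$
It does not depend on any switching law.

**Lemma 2.** *Let $(V,W)$ be a CLF pair with $V$ nonpathological. Then $\Sigma_\theta$ is null and closed in $X$, and it contains no point at which $\partial V=\partial^-V$.*

**Proof.** Closedness holds because $\partial V$ is locally bounded and has closed graph. The last assertion follows from (5) and $\theta<1$. It applies wherever $\partial V$ is a singleton, so $\Sigma_\theta$ is null by Lemma 1. ∎

### 3.2 Construction of the Switching Law

By (6), it is enough that at each state *one* generalized gradient certifies decrease for *all* subsystems used nearby. The next lemma selects such sets of subsystems. Its pointwise step is the support reduction familiar from Carathéodory's theorem. The task is to perform that step consistently for data that are only semicontinuous.

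**Lemma 3** *(Selection). Let $Y\subseteq\mathbb R^n$ be open, and let $\Gamma:Y\rightrightarrows\mathbb R^M$ be usc with nonempty compact convex values. Suppose that $\min_ig_i<0$ for all $y\in Y$ and $g\in\Gamma(y)$. Then there is a usc map $I$ from $Y$ to the nonempty subsets of $\mathcal Q$ such that, for each $y$, some $g\in\Gamma(y)$ satisfies $g_i\le0$ for all $i\in I(y)$.*

**Proof.** Call $a\in\mathbb R^M$ *good at $y$* if $\langle a,g\rangle<0$ for all $g\in\Gamma(y)$. Call it *bad at $y$* if $\langle a,g\rangle>0$ for all such $g$. Both conditions are open in $(y,a)$ and convex in $a$. By the minimax theorem, each $y$ has a good vector in $\Delta$. A partition of unity then gives a continuous good map $a^M:Y\to\Delta$.

Call a nonempty set $J\subseteq\mathcal Q$ *safe at $y$* if some $g\in\Gamma(y)$ has $g_i\le0$ for all $i\in J$. Let $O_J$ be the set where $J$ is not safe. By the minimax theorem again, $y\in O_J$ exactly when some vector of $\Delta$ supported in $J$ is bad at $y$. Thus $O_J$ is open. A small perturbation makes the support equal to $J$. Hence there is a continuous bad map $w^J:O_J\to\Delta$ whose support is everywhere $J$.

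For $k=M,\dots,0$ we construct an open set $Y_k\subseteq Y$, a usc map $I_k$ on all of $Y$, and a continuous good map $a^k:Y_k\to\mathbb R_+^M$, such that:

- (a) $\operatorname{supp}a^k(y)\subseteq I_k(y)$ and $|I_k(y)|\le k$ for $y\in Y_k$;
- (b) $I_k(y)$ is nonempty and safe at $y$ for $y\in Y\setminus Y_k$.

Start with $Y_M=Y$ and $I_M\equiv\mathcal Q$. Suppose that stage $k\ge1$ has been built.

*Step 1: retain the safe sets of size $k$.* Let $Z$ consist of the points $y\in Y_k$ at which $I_k(y)$ has $k$ elements and is safe. Suppose that $y_r\in Z$ tends to $y\in Y_k$. Eventually $I_k(y_r)\subseteq I_k(y)$, and (a) forces equality. Since each $O_J$ is open, $y\in Z$. Therefore $Y_{k-1}=Y_k\setminus Z$ is open.

*Step 2: reduce the other supports.* Let $y\in Y_{k-1}$. If $|I_k(y)|<k$, put $b(y)=a^k(y)$. Otherwise $y\in O_J$ for $J=I_k(y)$, and we put
$$b(y)=a^k(y)-s(y)w^J(y),\qquad s(y)=\min_{i\in J}\frac{a^k_i(y)}{w^J_i(y)}. \tag{8}$$
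In both cases $b(y)\ge0$, and its support lies in $I_k(y)$ and has at most $k-1$ elements. The vector $b(y)$ is good, being a good vector minus a nonnegative multiple of a bad one.

The map $b$ is continuous. Near a point with $|I_k|<k$, it equals $a^k$. Near a point with $I_k=J$ and $|J|=k$, every $y'$ lies in $O_J$ and has $I_k(y')\subseteq J$. If this inclusion is strict, the minimum in (8) is zero. So formula (8), with this fixed $J$, holds on a whole neighborhood.

*Step 3: restore semicontinuity.* Since goodness is an open condition, there is a continuous $\epsilon:Y_{k-1}\to(0,\infty)$ such that the vector with entries $a_i^{k-1}=\max\{b_i-\epsilon,0\}$ is good. Define
$$I_{k-1}(y)=\begin{cases}\{i:b_i(y)\ge\epsilon(y)\},&y\in Y_{k-1},\\ I_k(y),&y\notin Y_{k-1}.\end{cases}$$
Properties (a) and (b) hold. The map $I_{k-1}$ is usc on the open set $Y_{k-1}$, because $b$ and $\epsilon$ are continuous. It is usc at the remaining points, because it equals $I_k$ there and $I_{k-1}\subseteq I_k$ everywhere.

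A good vector is nonzero, so (a) gives $Y_0=\emptyset$. Take $I=I_0$. ∎

Now let $(V,W)$ be a CLF pair with $V$ nonpathological. Fix $\theta\in(0,1)$ and put $Y=X\setminus\Sigma_\theta$. The function $\max_{p\in\partial V(x)}H(x,p)+\theta W(x)$ is usc and negative on $Y$. By a partition of unity, it stays negative after adding some continuous $\eta:Y\to(0,\infty)$. The law is built in four steps.

1. Apply Lemma 3 to
$$\Gamma(x)=\big\{\big(\langle p,f_i(x)\rangle+\theta W(x)+\eta(x)\big)_{i\in\mathcal Q}:p\in\partial V(x)\big\}.$$
This gives a usc map $I$ such that each $x\in Y$ has a $p\in\partial V(x)$ with
$$\langle p,f_i(x)\rangle<-\theta W(x)\qquad\forall i\in I(x). \tag{9}$$

2. Define
$$G_i=\{x\in X:\langle p,f_i(x)\rangle<-\theta W(x)\ \ \forall p\in\partial V(x)\},$$
$$R=\{x\in Y:x\in G_i\ \ \forall i\in I(x)\}.$$
These sets are open, since $\partial V$ and $I$ are usc. By (9), $R$ contains every point where $\partial V$ is a singleton. So $R$ has null complement.

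3. Take a Whitney decomposition of $R$. This is a cover by closed cubes with disjoint interiors, locally finite in $R$, each with diameter at most its distance to $\mathbb R^n\setminus R$. On each cube, $\{x:i\in I(x)\}$ is a compact subset of $G_i$. We can therefore subdivide the cube finitely, so that a small cube with center $c$ lies in $G_i$ for every $i\in I(c)$. Label that small cube by $\min I(c)$.

4. Let $D_i$ be the union of the interiors of the small cubes labelled $i$. Set $\nu_\theta(x)=\min\{i:x\in\bar D_i\}$.

The sets $D_i$ are open and disjoint, and their union has null complement. Thus $\nu_\theta$ is admissible.

**Lemma 4.** *The law $\nu_\theta$ has the following properties.*

- *(P1) For $x\in X$ and $i\in\mathcal I(x)$, some $p\in\partial V(x)$ satisfies $\langle p,f_i(x)\rangle\le-\theta W(x)$.*
- *(P2) For $x\in X\setminus\Sigma_\theta$, the same $p$ can be used for all $i\in\mathcal I(x)$.*

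**Proof.** Property (P1) follows from $D_i\subseteq G_i$ by taking limits.

For (P2), first let $x\in R$. By local finiteness, each $i\in\mathcal I(x)$ labels a cube containing $x$. Hence $x\in G_i$, and any $p\in\partial V(x)$ works.

Now let $x\in Y\setminus R$ and $i\in\mathcal I(x)$. There are cubes labelled $i$ whose distances to $x$ tend to zero. Their diameters also tend to zero, because $x\notin R$. Their centers converge to $x$, so $i\in I(x)$ by upper semicontinuity. Thus $\mathcal I(x)\subseteq I(x)$, and (9) applies. ∎

### 3.3 Stability Theorems for the Given Function

**Theorem 1** *(All Filippov Solutions). Let $(V,W)$ be a CLF pair with $V$ nonpathological, and let $\theta\in(0,1)$. Under $\nu_\theta$, every Filippov solution satisfies (4) at almost every $t$ for which $x(t)\notin\Sigma_\theta$. In particular, if*
$$H(x,p)\le-W(x)\qquad\forall x\in X,\ p\in\partial V(x), \tag{10}$$
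*then every Filippov solution is $\theta$-decreasing.*

**Proof.** The zero solution is trivial. For any other solution, take a time at which (2) and (6) hold and $x=x(t)\notin\Sigma_\theta$. Write $\dot x=\sum_{i\in\mathcal I(x)}\alpha_if_i(x)$ as a convex combination, and take $p$ from (P2). Then
$$\tfrac d{dt}V(x(t))=\sum_{i\in\mathcal I(x)}\alpha_i\langle p,f_i(x)\rangle\le-\theta W(x).$$
Under (10), the set $\Sigma_\theta$ is empty. ∎

It remains to examine motion inside $\Sigma_\theta$. The next lemma extends the backward-ray argument used for pointwise minima in [16].

**Lemma 5.** *Let $V$ be nonpathological, and let an admissible law satisfy (P1). Then every regular solution in $X$ satisfies (4) at almost every $t$ for which $\partial^+V(x(t))\ne\emptyset$.*

**Proof.** Take a time at which (6) and the condition of Definition 2 hold, and write $x=x(t)$. If $\dot x=f_i(x)$ with $i\in\mathcal I(x)$, then (P1) and (6) give (4).

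Otherwise, fix $p\in\partial^+V(x)$ and let $i$ be incoming at $x$. Applying (6) and (P1) along the segment from $x-\delta f_i(x)$ to $x$ gives
$$V(x)-V(x-\delta f_i(x))\le-\delta\theta W(x)+o(\delta).$$
The left side is at least $\delta\langle p,f_i(x)\rangle+o(\delta)$. Hence $\langle p,f_i(x)\rangle\le-\theta W(x)$ for every incoming $i$. Taking a convex combination and using (6) proves (4). ∎

**Theorem 2** *(One-Sided CLFs). Let $(V,W)$ be a CLF pair with $V$ one-sided, and let $\theta\in(0,1)$.*

- *(i) Under $\nu_\theta$, every regular solution is $\theta$-decreasing. In particular, the closed loop is stable including sliding motions.*
- *(ii) Under $\nu_\theta$, every initial state has a $\theta$-decreasing Filippov solution on $[0,\infty)$.*
- *(iii) If $x\in\Sigma_\theta$ and $\theta'>\theta$, then no measurable law makes all Filippov solutions in a neighborhood of $x$ $\theta'$-decreasing.*

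*Consequently, (10) holds if and only if, for every $\theta\in(0,1)$, some admissible law makes all Filippov solutions $\theta$-decreasing.*

**Proof.** By Lemma 2, $\partial V=\partial^+V$ on $\Sigma_\theta$. Part (i) thus follows from Theorem 1 and Lemma 5.

For (ii) we use the monotone trajectory theorem [3, Chapter 6]. For a usc map $F$ with nonempty compact convex values, it gives a local solution satisfying (4) from every point of $X$, provided that each $x\in X$ has a $v\in F(x)$ with
$$\liminf_{h\downarrow0}\frac{V(x+hv)-V(x)}h\le-\theta W(x).$$
If $x\in\Sigma_\theta$, take $v=f_i(x)$ for any $i\in\mathcal I(x)$. This works because the vector $p$ in (P1) belongs to $\partial^+V(x)$. If $x\notin\Sigma_\theta$, any solution from $x$ satisfies (4) for a short time, by Theorem 1. Take for $v$ a cluster point of $(x(t)-x)/t$ as $t\downarrow0$, which lies in $F(x)$. Bounded sublevel sets allow continuation to $[0,\infty)$.

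For (iii), choose $p\in\partial^+V(x)$ with $H(x,p)\ge-\theta W(x)$. Any measurable law has a Filippov solution $y(\cdot)$ on some interval $[-T,0]$ with $y(0)=x$. Its velocities are convex combinations of the $f_i(y)$, so
$$V(x)-V(y(-t))\ge\langle p,x-y(-t)\rangle+o(t)\ge-t\theta W(x)+o(t).$$
If $y$ were $\theta'$-decreasing near time $0$, the left side would be at most $-t\theta'W(x)+o(t)$. This is a contradiction.

Finally, (10) is sufficient by Theorem 1. If it fails, then $\Sigma_\theta\neq\emptyset$ for some $\theta<1$, and (iii) excludes every $\theta'\in(\theta,1)$. ∎

The following local example shows what can happen at a junction that is not one-sided.

**Example 2** *(Saddle Junction).* Near a point $x^*\ne0$ of the plane, write $u=x-x^*$. Let the subsystems be the constant fields $\pm e_1,\pm e_2$, let $W=1$, and let
$$V=V(x^*)+\min\{|u_1|,\,3|u_1|-|u_2|\}.$$
Condition (3) holds. One increases $|u_2|$ where the second branch is active, and decreases $|u_1|$ elsewhere.

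In the two sectors $|u_2|<2|u_1|$, only $-\operatorname{sign}(u_1)e_1$ decreases $V$. An admissible law that strictly decreases $V$ in these sectors therefore makes both $e_1$ and $-e_1$ incoming at $x^*$. The constant solution $x^*$ is then regular and violates (4).

### 3.4 A Stability Theorem for General Control-Lyapunov Functions

In view of Example 2, we now allow a small change of $V$. Call a function *semiconcave* if it is locally the sum of a concave function and a quadratic. We first use a version of the inf-convolution regularization of [8, 18].

**Lemma 6.** *Let $(V,W)$ be a CLF pair and $\theta_1\in(0,1)$. There is a continuous function $U$, semiconcave on $X$, such that $\theta_1V\le U\le V$ and each $x\in X$ has a $p\in\partial U(x)$ with $H(x,p)\le-\theta_1W(x)$.*

**Proof.** Let $L$ be continuous on $X$, with $L(x)$ a Lipschitz constant of $V$ on the ball of radius $\|x\|/2$ about $x$. For a smooth $\lambda:X\to(0,\infty)$, set $U(0)=0$ and
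$$U(x)=\min_y\Big\{V(y)+\frac{\|x-y\|^2}{2\lambda(x)}\Big\}.$$
Locally in $X$, this is a minimum of functions with uniformly bounded second derivatives. So $U$ is semiconcave there.

A minimizer $y$ satisfies $\|x-y\|^2\le2\lambda(x)V(x)$. It thus lies inside the above ball when $\lambda(x)$ is small. Comparison with $y=x$ then gives
$$\|x-y\|\le2L\lambda,\qquad 0\le V(x)-U(x)\le2L^2\lambda.$$
The vector $q=(x-y)/\lambda(x)$ lies in $\partial^-V(y)$, so $H(y,q)\le-W(y)$. Also $\|q\|\le2L$. Wherever $U$ is differentiable,
$$\nabla U(x)=q-\tfrac12\|q\|^2\nabla\lambda(x).$$

By continuity of $H$ and $W$, there is a continuous $\rho>0$ on $X$ such that $\lambda+\|\nabla\lambda\|\le\rho$ implies both $U\ge\theta_1V$ and $H(x,\nabla U(x))\le-\theta_1W(x)$ at these points. To obtain such a $\lambda$, sum a locally finite, compactly supported smooth partition of unity with small positive coefficients. Limits of gradients give the required $p$ at all other points. ∎

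Fix $0<\theta<\theta_1<1$ and such a $U$. As in [1, 2, 5], we cover thin level bands by ordered patches with inward-pointing fields. Here each band needs only one patch per subsystem. The sets
$$E_i=\{z\in X:\langle p,f_i(z)\rangle\le-\theta_1W(z)\text{ for some }p\in\partial U(z)\}$$
are closed in $X$ and cover $X$.

Let $K=U^{-1}([a_0,b_0])$ with $0<a_0<b_0$. Semiconcavity [6] gives constants $L,C$ such that, for $z\in K$, $y$ within a fixed small distance of $z$, $p\in\partial U(z)$ and $q\in\partial U(y)$, we have $\|p\|,\|q\|\le L$ and
$$\langle q-p,y-z\rangle\le C\|y-z\|^2,\qquad U(y)\le U(z)+\langle p,y-z\rangle+C\|y-z\|^2 .$$
Consider the points
$$y=z+t(f_i(z)+e),\qquad z\in E_i\cap K,\quad 0\le t\le\tau,\quad\|e\|\le\epsilon, \tag{11}$$
and let $p$ be as in the definition of $E_i$. For $t>0$, the preceding inequalities give
$$\langle q,f_i(z)\rangle\le-\theta_1W(z)+2L\epsilon+O(\tau),$$
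$$U(y)-U(z)\le t\big(-\theta_1W(z)+L\epsilon+O(\tau)\big).$$
Put $\omega=\theta\min_KW$. Choosing first $\epsilon$ and then $\tau$ small, we obtain for all points (11):

- (a) some $q\in\partial U(y)$ satisfies $\langle q,f_i(y)\rangle\le-\theta W(y)$;
- (b) $U(y)\le U(z)-\omega t$;
- (c) $\|f_i(y)-f_i(z)\|\le\epsilon/2$.

Let $[a,b]\subseteq[a_0,b_0]$ with $b-a<\omega\tau/2$. Define the *patch* $P_i$ as the set of points (11) with $a\le U(z)\le b$. The patches are compact and cover $U^{-1}([a,b])$.

If $y\in P_i$ and $U(y)>b-\omega\tau/2$, then (b) gives $t<\tau/2$. By (c) and convexity of the $\epsilon$-ball,
$$y+sv\in P_i\qquad\text{whenever }0\le s\le\tau/2,\ \ \|v-f_i(y)\|\le\epsilon/2. \tag{12}$$
This cone condition has two consequences within the closed band $U^{-1}([a,b])$. Near each of its boundary points, $P_i$ is a Lipschitz epigraph. Also, an $f_i$-trajectory starting in $P_i$ lies in the interior of $P_i$ at all positive times, as long as it remains in the band.

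The permitted width $b-a$ is bounded below on compact subsets of $(0,\infty)$. We can therefore choose increasing levels $(c_k)_{k\in\mathbb Z}$, with limits $0$ and $\infty$, such that each interval $[c_k,c_{k+1}]$ has patches $P_{k,i}$. By the coarea formula [12], the levels can be chosen so that $U$ is differentiable at $\mathcal H^{n-1}$-almost every point of each set $\{U=c_k\}$. Define
$$\tilde\nu(x)=\max\{i:x\in P_{k,i}\}\qquad\text{if }c_k<U(x)\le c_{k+1}. \tag{13}$$
Let $D_i$ be the interior of $\{x\in X:\tilde\nu(x)=i\}$, and choose $\tilde\nu(0)\in\mathcal I(0)$.

**Theorem 3** *(General CLFs). Let $(V,W)$ be any CLF pair and $\theta\in(0,1)$. The law $\tilde\nu$ is admissible and has the following properties.*

- *(i) Every regular solution satisfies $\frac d{dt}U(x(t))\le-\theta W(x(t))$ almost everywhere, where $\theta V\le U\le V$. In particular, the closed loop is stable including sliding motions.*
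- *(ii) Every initial state has a regular solution on $[0,\infty)$ that does not slide and switches finitely often on bounded time intervals.*
- *(iii) For almost every initial state, this is the only Filippov solution.*

**Proof.** *Step 1: the switching set.* Let $S$ be the union of all sets
$$\{U=c_k\},\qquad \operatorname{bd}P_{k,i}\cap U^{-1}([c_k,c_{k+1}]).$$
This family of closed sets is locally finite in $X$, and $\tilde\nu$ is locally constant on $X\setminus S$. At a point of differentiability of $U$, we have $\partial U=\{\nabla U\}$ and $\nabla U\neq0$. The level set through such a point is locally a Lipschitz graph. Hence, up to an $\mathcal H^{n-1}$-null set, $S$ is covered by countably many Lipschitz graphs. In particular, $S$ is null.

Call $x\in S$ *flat* if the level sets and patch boundaries that contribute $x$ to $S$ are differentiable at $x$ with a common tangent hyperplane $T_x$. If $x$ lies on one of the level sets, we also require $U$ to be differentiable there. Lipschitz graphs are differentiable almost everywhere, and two of them have the same tangent plane almost everywhere on their intersection. Thus $\mathcal H^{n-1}$-almost every point of $S$ is flat.

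*Step 2: proof of (i) and (ii).* From a point with $c_k<U\le c_{k+1}$ and $\tilde\nu=l$, follow $f_l$ until it meets $\{U=c_k\}$ or a patch $P_{k,i}$ with $i>l$. Call this piece an *arc*. It has positive duration, because these closed sets do not contain its starting point.

By (12), the arc lies in the interior of $P_{k,l}$ at positive times. By (a) and (6), $U$ decreases along it at rate at least $\theta W$. So the arc ends in finite time at a point of $S$, and it lies in $D_l$ except possibly at its endpoints. In particular, $x\in\bar D_{\tilde\nu(x)}$ for all $x$, and $\tilde\nu$ is admissible.

Concatenate arcs. Each band contributes at most $M$ of them, and the origin is not reached in finite time. This proves (ii). By (a) and local finiteness, $\tilde\nu$ satisfies (P1) for $U$. Since $\partial U=\partial^+U$, Lemma 5 gives (i).

*Step 3: unique continuation.* Call the end $x$ of an arc of $f_l$ *clean* if $x$ is flat and $f_l(x)\notin T_x$. Choose the unit normal $\xi$ to $T_x$ with $\langle\xi,f_l(x)\rangle>0$. We claim that
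$$\langle\xi,f_i(x)\rangle>0\qquad\forall i\in\mathcal I(x). \tag{14}$$

If $x$ lies on one of the level sets, then $T_x=\nabla U(x)^\perp$. The claim follows because (P1) gives $\langle\nabla U(x),f_i(x)\rangle<0$ for all $i\in\mathcal I(x)$, including $l$.

Otherwise, $x$ lies in the open band and in the interior of $P_{k,l}$. So every $i\in\mathcal I(x)$ satisfies $i\ge l$. If $i>l$, then $x\in P_{k,i}$, and the arc arrives transversally from outside this patch. Hence $x\in\operatorname{bd}P_{k,i}$ and $\xi$ is the inward normal. Now (12) gives (14).

By (14), every Filippov solution from $x$ immediately enters a cone $\{x+u:\langle\xi,u\rangle>c\|u\|\}$, with a fixed $c>0$. A small truncation of this cone is connected and misses $S$, so $\tilde\nu$ is constant on it. All Filippov solutions from $x$ therefore begin with the next arc, which leaves $S$ transversally.

Solutions are also unique inside each $D_i$. Thus an initial state in $\bigcup_iD_i$ has a unique Filippov solution whenever all its arc ends are clean.

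*Step 4: the exceptional states.* Let $\phi_t$ be the local flow of $f_i$. Let $\psi$ parametrize a Lipschitz graph, and set $\Psi(t,u)=\phi_t(\psi(u))$. The maps $\phi_t$ are locally bi-Lipschitz, and $\Psi(t+s,u)=\phi_t(\Psi(s,u))$. Hence, almost everywhere, the Jacobian of $\Psi$ vanishes exactly when $f_i$ is tangent to the graph at $\psi(u)$. The area formula [12], and the fact that Lipschitz maps preserve $\mathcal H^n$-null sets, give two statements.

- (A) If $N\subseteq S$ is $\mathcal H^{n-1}$-null, or consists of flat points where $f_i$ is tangent, then the union of the $f_i$-orbits through $N$ is null.
- (B) If $Z$ is null, then for $\mathcal H^{n-1}$-almost every flat point $y$ where $f_i$ is transversal, $\phi_t(y)\notin Z$ for almost every $t$.

Let $Z_r$ be the set of initial states for which one of the first $r$ arc ends is not clean. By (A), $Z_1$ is null. Suppose that $Z_r$ is null, and let $z\in Z_{r+1}\setminus Z_1$. Its first arc end $y$ is clean. The second arc leaves $y$ transversally, and all its interior points belong to $Z_r$. By (B), such points $y$ form an $\mathcal H^{n-1}$-null set. By (A), the corresponding states $z$ form a null set. Thus $\bigcup_rZ_r$ is null, and Step 3 proves (iii). ∎

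**Remark 2.** Part (iii) cannot hold for every initial state in general. A law stabilizing all Filippov solutions yields a smooth CLF [9]. Artstein's system $f_{1,2}=\pm(x_1^2-x_2^2,\,2x_1x_2)$ is globally asymptotically controllable and has no smooth CLF [21].

### 3.5 Two Important Consequences

The first consequence concerns the case in which steepest descent failed in Example 1.

**Corollary 1** *(Convex and Pointwise Maximum CLFs). Let $V,W$ be continuous and positive definite. Suppose that $V$ has bounded sublevel sets and is either convex or a maximum of finitely many $C^1$ functions. The following are equivalent.*

- *(i) Condition (5) holds.*
- *(ii) For each $\theta\in(0,1)$, every state has a $\theta$-decreasing trajectory of the relaxed system.*
- *(iii) For each $\theta\in(0,1)$, some admissible law makes every Filippov solution $\theta$-decreasing.*

*For $V=\max_jV_j$, they hold exactly when each $x\in X$ has an $\alpha\in\Delta$ such that*
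$$\langle\nabla V_j(x),f_\alpha(x)\rangle\le-W(x)\qquad\text{whenever }V_j(x)=V(x). \tag{15}$$

**Proof.** Here $\partial V=\partial^-V$, so Theorem 1 shows that (i) implies (iii). Filippov solutions are relaxed trajectories, so (iii) implies (ii).

Assume (ii), and let $p\in\partial^-V(x)$. Along a $\theta$-decreasing trajectory from $x$,
$$tH(x,p)+o(t)\le V(x(t))-V(x)\le-t\theta W(x)+o(t).$$
Divide by $t$, let $t\downarrow0$, and then let $\theta\uparrow1$. This gives (i). The equivalence with (15) is the minimax theorem, since $\partial V(x)$ is the convex hull of the active gradients. ∎

The second consequence settles when the stabilization problem is solvable. The relaxed system is *globally asymptotically controllable* if every state can be steered asymptotically to the origin, with arbitrarily small excursions from sufficiently small states.

**Corollary 2** *(Converse Theorem). The following are equivalent.*

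- *(i) The relaxed system is globally asymptotically controllable.*
- *(ii) System (1) has a CLF pair.*
- *(iii) Some admissible law is stable including sliding motions and has a regular solution on $[0,\infty)$ from every state.*

**Proof.** Rifford [18] proved that a globally asymptotically controllable, locally Lipschitz system has a proper, positive definite, locally Lipschitz function $V$ satisfying (5) for proximal subgradients, with $W$ continuous and positive definite. Every element of $\partial^-V(x)$ is a limit of proximal subgradients at nearby points [10]. So (i) implies (ii). Theorem 3 gives (iii) from (ii). Regular solutions are relaxed trajectories, so (iii) implies (i). ∎

## 4 Applications to Switched Linear Systems

### 4.1 Contraction of a Prescribed Norm

Let $f_i(x)=A_ix$, and let $V$ be any norm on $\mathbb R^n$. Define
$$\gamma(V)=-\max\Big\{\min_{i\in\mathcal Q}\langle p,A_ix\rangle:V(x)=1,\ p\in\partial V(x)\Big\}.$$

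**Corollary 3.** *If $0<\gamma<\gamma(V)$, some admissible law gives*
$$V(x(t))\le e^{-\gamma t}V(x(0))\qquad\forall t\ge0$$
*for all Filippov solutions. If $\gamma>\gamma(V)$, no measurable law does so.*

**Proof.** By homogeneity, (5) holds with $W=\gamma(V)V$. The first assertion is Corollary 1 with $\theta=\gamma/\gamma(V)$. For the second, take a maximizing pair $(x,p)$. Every solution from $x$ satisfies
$$V(x(t))\ge1+\langle p,x(t)-x\rangle\ge1-\gamma(V)t+o(t).\qquad∎$$

The estimate has no overshoot factor, so every ball of the prescribed norm is invariant. This includes polyhedral norms, and norms $(\max_jx^TP_jx)^{1/2}$ with any number of positive definite matrices $P_j$. For maxima of quadratics, the sufficient condition (M3) of [16] asks one form to decrease along every subsystem on each boundary. Condition (15) asks only for one convex combination at each state, and it is also necessary.

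### 4.2 A Polyhedral Example

Take $V=\max\{|x_1|,|x_2|\}$ and
$$A_1=\operatorname{diag}(-4,6),\quad A_2=\operatorname{diag}(6,-4),\quad A_3=\operatorname{diag}(-3,1),\quad A_4=\operatorname{diag}(1,-3).$$
Every subsystem increases $V$ on the diagonals, so (3) fails. Steepest descent uses $A_1$ and $A_2$, and slides to infinity with velocity $x$.

On the other hand, $(A_3+A_4)x/2=-x$, which gives $\gamma(V)\ge1$. The pair $x=(1,1)$, $p=(\tfrac12,\tfrac12)$ shows that $\gamma(V)=1$. Corollary 3 therefore provides every rate in $(0,1)$.

Here a law with property (P2) is explicit. Use $A_3$ where $|x_1|>|x_2|$, and $A_4$ where $|x_2|>|x_1|$. On the diagonals, the midpoint of $\partial V$ certifies both subsystems, although neither branch gradient does.

## 5 Conclusion

The boundary condition of [16] can be removed by redesigning the switching law, at an arbitrarily small cost in rate. For one-sided CLFs, the given function remains a Lyapunov function along all regular solutions, and (10) characterizes when it can serve for all Filippov solutions. For convex and pointwise maximum CLFs, that condition is automatic. For general locally Lipschitz CLFs, an approximation gives stability including regular sliding motions, with unique Filippov solutions from almost every state.

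Two questions remain open here. At junctions that are not one-sided, we have shown only that (10) is sufficient. Also, the law $\nu_\theta$ may use infinitely many cells in a bounded region, and we have not studied when it admits a finite description.
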